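# On the inference about the spectra of high-dimensional integrated covariance matrices when the noise depends on the price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Zheng gave two methods for estimating the spectral distribution of the integrated covariance (ICV) matrix of $p$ stocks from $n$ noisy observations. One reaches dimension $p\asymp\sqrt n$ but needs noise that is independent of the price. The other allows price-dependent noise but needs $p=o(\sqrt n)$. We ask whether one method can do both. In general none can. When $\sqrt n\lesssim p\ll n$, the continuous functionals of the spectral distribution that can be consistently estimated are exactly the functions of its mean and variance. When $p\gtrsim n$, only the mean remains. This holds even if the noise is i.i.d. Gaussian with known variance. The minimax Wasserstein risk is of order $\min\{1,(p/\sqrt n)^{1/3}\}$. The answer is reversed if the noise does not anticipate the price: an estimator whose pre-averaging windows lengthen during the day is then consistent whenever $p\le n^{1/2+o(1)}$.

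## 1. Introduction and Main Results

### 1.1. Motivation

Let the efficient log prices of $p$ stocks follow
$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a $p$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. The object of interest is the spectrum of
$$\mathrm{ICV}=\int_0^1\Theta_t\Theta_t^T\,dt .$$
Because of microstructure noise, the available data are
$$Y_i=X_{i/n}+\varepsilon_i,\qquad i=1,\dots,n.$$

Xia and Zheng (2014, 2018) estimate the spectral distribution of ICV in two ways. Both start from returns pre-averaged over windows of length $k$.

The first method takes $k\asymp\sqrt n$ and removes the noise by inverting the signal-plus-noise equation of Dozier and Silverstein (2007). It works for $p\asymp\sqrt n$, provided that the noise is independent of $X$.

The second takes $k\asymp n^\alpha$ with $\alpha>1/2$. It only asks that the noise of each stock be stationary and mixing, with enough moments, and it permits any dependence between noise and price. Such dependence is documented by Hansen and Lunde (2006). This method, which Wang, Xia and Zhou (2019) extend to multiple transactions, covers the smaller dimension $p\asymp n^{1-\alpha}$.

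Remark 1.5 of Xia and Zheng (2014) points out that the two growth conditions are incompatible. We ask whether the trade-off is forced. *Can the spectrum be recovered in the dimension of the first method under the noise assumption of the second? If not, which part of it can?* We know of no earlier result on either question.

### 1.2. Pre-averaging and standing assumptions

For a $p\times p$ matrix $B$, put $\tau(B)=\operatorname{tr}(B)/p$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The empirical spectral distribution (ESD) of a symmetric $B$ is $F^B$. We write $d_W$ for the 1-Wasserstein distance and $d_{TV}$ for total variation distance.

Fix $0<a<b$, $\sigma>0$ and $C_0\ge0$. Let $\mathcal P$ be the set of probability distributions on $[a,b]$, with the weak topology. Constants $c,C>0$ may depend on these four numbers and on fixed integers such as the order of a moment, but never on $p$ or $n$.

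**Assumption A.**

- (A.i) $\mu$ and $\Theta$ are progressively measurable, $|\mu^j_t|\le C_0$ for all $j$, and $\|\Theta_t\Theta_t^T\|\le b$.
- (A.ii) $E(\sum_i u_i\varepsilon_i^j)^2\le\sigma^2|u|^2$ for every stock $j$ and every $u\in\mathbb R^n$.

**Assumption B.** $\Theta_t=\gamma_t\Lambda$, where $\gamma$ is scalar, $\Lambda$ is $\mathcal F_0$-measurable, and $\breve\Sigma=\Lambda\Lambda^T$ has $\tau(\breve\Sigma)=1$. Moreover $aI\le\Theta_t\Theta_t^T\le bI$.

The noise assumption of the second method makes the autocovariances summable, so it implies (A.ii) for some $\sigma$. Assumption B is Class $\mathcal C$ of Zheng and Li (2011). Unlike Xia and Zheng, we keep the spectrum bounded, and we do not restrict the dependence of $\gamma$ on $W$.

For a window length $k$, let $\kappa_k=(2k^2+1)/(3k)$ and define
$$y_i=\sqrt{\frac n{\kappa_k}}\ \frac1k\sum_{j=0}^{k-1}(Y_{i+k+j}-Y_{i+j}),\qquad \mathrm{PAV}_k=\frac1n\sum_{i=1}^{n-2k+1}y_iy_i^T .$$
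This is the pre-averaging matrix of Jacod et al. (2009) and Christensen, Kinnebrock and Podolskij (2010), without bias correction.

### 1.3. From signal to signal-plus-noise, but not back

Our negative results use only the following simple models.

**Definition 1.1.** A *Gaussian model with spectrum* $\lambda\in[a,b]^p$ is a joint law of prices and noise such that

- $X_t=\Sigma^{1/2}W_t$, where $\Sigma=O\operatorname{diag}(\lambda)O^T$ and $O$ is a Haar orthogonal matrix independent of $W$;
- $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. $N(0,\sigma^2I)$.

Such a model satisfies Assumptions A and B, and its ICV has the nonrandom eigenvalues $\lambda$. Only the coupling of $\varepsilon$ with $X$ is left free.

**Theorem 1.1.** *Let $r\in\{1,2\}$ and $p\ge\max(2,\log n)$.*

*(i) Let $\lambda(s)$, $0\le s\le1$, be a Lipschitz path in $[a,b]^p$ along which the first $r$ moments of the spectrum are constant. Let $L=\int_0^1|\lambda'(s)|_\infty ds$. Then there are Gaussian models with spectra $\lambda(0)$ and $\lambda(1)$ under which the laws $P_0,P_1$ of $(Y_1,\dots,Y_n)$ satisfy*
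$$d_{TV}(P_0,P_1)\le CL\sqrt{n/p^{\,r}} .$$

*(ii) Any two decreasingly ordered vectors in $[a,b]^p$ with the same first $r$ moments are joined by such a path with $L\le4(b-a)$.*

In particular, when $p/\sqrt n\to\infty$, any two spectra with the same mean and variance can produce asymptotically indistinguishable data.

**Remark 1.1.** The closest earlier results concern the Gram matrix of $m$ Gaussian vectors in $\mathbb R^p$. When $m^3\ll p$, it is close in law to a Gaussian matrix that involves only two spectral moments (Eldan and Mikulincer, 2020; Nourdin and Zheng, 2022). Here the effective sample size is $m\asymp\sqrt n$, which may be as large as $p$. The Gram matrices are then easy to tell apart. We show that they can still be coupled so closely, at all frequencies at once, that white noise absorbs the difference.

### 1.4. Applications to the inference about ICV

Let $p=p_n$ and $n\to\infty$. Call a continuous functional $\Phi:\mathcal P\to\mathbb R$ *estimable* if some estimators satisfy $\hat\Phi_n-\Phi(F^{\mathrm{ICV}})\to0$ in probability, uniformly over the models that satisfy Assumptions A and B with $\mu\equiv0$.

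**Theorem 1.2.**

*(i) If $p/\sqrt n\to0$, every continuous $\Phi$ is estimable.*

*(ii) If $\liminf p/\sqrt n>0$ and $p/n\to0$, then $\Phi$ is estimable if and only if $\Phi(H)$ depends only on the mean and variance of $H$.*

*(iii) If $\liminf p/n>0$, then $\Phi$ is estimable if and only if $\Phi(H)$ depends only on the mean of $H$.*

*The "only if" statements hold even if consistency is required only over Gaussian models.*

Part (ii) includes $p\asymp\sqrt n$. In the regime where independence yields the whole spectral distribution, dropping that one assumption leaves exactly two moments.

The next theorem gives the rate in part (i). Its upper bound does not need Class $\mathcal C$.

**Theorem 1.3.** *For $p\ge5$ and $n\ge27$,*
$$c\min\Big\{1,\Big(\frac p{\sqrt n}\Big)^{1/3}\Big\}\le\inf_{\hat H}\ \sup\ E\,d_W(\hat H,F^{\mathrm{ICV}})\le C\min\Big\{1,\Big(\frac p{\sqrt n}\Big)^{1/3}\Big\},$$
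*where the supremum is over the models satisfying Assumption A. For $p\le\sqrt n$, the upper bound is attained by the ESD of $\mathrm{PAV}_k$ with $k=\lceil n^{2/3}p^{-1/3}\rceil$. The lower bound already holds for zero drift, constant deterministic $\Theta$ and i.i.d. $N(0,\sigma^2I)$ noise.*

**Remark 1.2.** Inverting the Marčenko–Pastur equation therefore cannot improve the order of the worst-case risk. For fixed $p$, the window order $n^{2/3}$ is familiar from Zhang, Mykland and Aït-Sahalia (2005) and, with endogenous noise, from Kalnina and Linton (2008).

**Remark 1.3.** In Theorems 1.1 and 1.2 the eigenvectors of ICV are random, and the noise may depend on them as on any other feature of the price path. Theorem 1.3 shows that the threshold $\sqrt n$ does not rely on this.

### 1.5. Further inference under non-anticipating noise

Assumption (A.ii) lets the noise depend on future prices, as it may when some traders are better informed. Suppose now that this is excluded.

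**Assumption C.** $\varepsilon_i$ is $\mathcal F_{i/n}$-measurable for every $i$.

Any dependence on current and past prices is still allowed. Independent noise is also covered, after enlarging $\mathcal F_0$.

For an interval $I\subset[0,1]$, let $S(I,k)$ be the average of $y_iy_i^T$ over those $i\in\{2k,4k,\dots\}$ with $[i/n,(i+2k)/n]\subset I$. For $s\ge1$, put
$$I_s=[1-2^{1-s},1-2^{-s}],\qquad\omega=\max(\log n,\ p/\sqrt n),\qquad\omega_s=\omega^{4^s}.$$
Let $S_s$ be $S(I_s,\lceil\omega_s\sqrt n\rceil)$ with its eigenvalues capped at $\omega_s^3$. Later periods thus use longer windows. With $\hat\zeta=\tau(\mathrm{PAV}_{\lceil n^{2/3}\rceil})$, estimate the $r$th spectral moment by
$$\hat\beta_r=\hat\zeta^{\,r}\,\frac{\tau(S_1S_2\cdots S_r)}{\tau(S_1)\cdots\tau(S_r)},\tag{1.1}$$
and set $\hat\beta_r=0$ when this is undefined. Let $\hat H$ minimize, to within $1/n$, the criterion
$$\sum_{r\ge1}2^{-r}\min\Big\{1,\Big|\hat\beta_r-\int x^r\,dH\Big|\Big\},\qquad H\in\mathcal P.$$

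**Theorem 1.4.** *Suppose that $\limsup\log p/\log n\le1/2$. Then $d_W(\hat H,F^{\mathrm{ICV}})\to0$ in probability, uniformly over the models satisfying Assumptions A, B and C.*

**Remark 1.4.** The theorem covers $p\asymp\sqrt n$ with unknown noise covariance, price-dependent noise and unrestricted leverage. Estimating spectral moments by cyclic products of distinct observations follows Kong and Valiant (2017). The new element is the order of the windows. The noise in one period can conspire only with the sampling errors of earlier periods, and the longer window suppresses it.

Section 2 gives an example, Section 3 proves Theorem 1.1, and Section 4 concludes. Appendix A contains the remaining proofs, and Appendix B states the standard results that we use.

## 2. An example

Take $[a,b]=[1,4]$, let $p$ be a multiple of 10, and consider
$$H_0=\tfrac12\delta_1+\tfrac12\delta_3,\qquad H_1=\tfrac45\delta_{3/2}+\tfrac15\delta_4 .$$
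Both have mean 2 and variance 1. By Theorem 1.1, they can generate data whose laws are within $C\sqrt n/p$ in total variation. Their third central moments are $0$ and $3/2$, and $\int x^{-1}dH$ equals $2/3$ and $7/12$. So neither $\tau(\mathrm{ICV}^3)$ nor $\tau(\mathrm{ICV}^{-1})$ is estimable once $p\gtrsim\sqrt n$.

The following informal comparison guides the proof. With $m$ non-overlapping windows, the noise in a pre-averaged return has relative size $m/\sqrt n$. Up to a rotation, $m$ returns under $H_0$ can be turned into $m$ returns under $H_1$ by a perturbation of relative size $m/p$. Both sizes are linear in $m$, so no window length escapes. If the variances differ, the perturbation needed is $\sqrt{m/p}$, and long windows detect it as long as $p\ll n$.

## 3. Proofs

### 3.1. Reduction to a coupling problem

We use $p\times N$ matrices whose columns are split into consecutive blocks $\ell=1,\dots,J$ of sizes $2^\ell$. Unless stated otherwise, $J$ is the least integer with $N=2^{J+1}-2\ge n$. Write $D_\ell$ for block $\ell$ of $D$, and $D_{\le\ell}$ for its first $\ell$ blocks. Call $\ell$ *low* if $2^\ell\le p$, and *high* otherwise. Define the norms
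$$\|D\|_R=\max_\ell2^{-3\ell/2}\|D_\ell\|,$$
$$\|D\|_{LR}=\max\Big\{p^{-1/2}\big\|(2^{-\ell}D_\ell)_{\ell\text{ low}}\big\|,\ \max_{\ell\text{ high}}2^{-3\ell/2}\|D_\ell\|\Big\},$$
where the low blocks are placed side by side. Both norms are invariant under left multiplication by orthogonal matrices.

Let $Q_\lambda$ be the law of $(\Sigma,U)$, where $\Sigma$ is as in Definition 1.1, $U=\Sigma^{1/2}Z$, and $Z$ is an independent $p\times N$ standard Gaussian matrix. Theorem 1.1 rests on the following proposition.

**Proposition 3.1.** *Under the assumptions of Theorem 1.1(i), there is a coupling of $(\Sigma^0,U^0)\sim Q_{\lambda(0)}$ and $(\Sigma^1,U^1)\sim Q_{\lambda(1)}$ with*
$$E\|U^1-U^0\|_{LR}\le CLp^{-r/2}.$$

### 3.2. Some preliminary results

The first lemma turns a coupling into two noise sequences.

**Lemma 3.1.** *Take any coupling of $Q_{\lambda^0}$ and $Q_{\lambda^1}$, and let $\|\cdot\|_\bullet$ be either norm. There are Gaussian models with spectra $\lambda^0,\lambda^1$ such that*
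$$d_{TV}(P_0,P_1)\le\frac{4\sqrt n}\sigma\,E\|U^1-U^0\|_\bullet .$$
*For $\|\cdot\|_R$, the noise in each model can be taken independent of its ICV.*

For the next two lemmas, let $p\ge2$ and let $J$ be arbitrary. Fix deterministic symmetric matrices $\Sigma\ge aI$ and $\Psi$, and let $A=\Sigma-x_0I$ for some real $x_0$. Let $f:\mathbb R^{p\times N}\to\mathbb R$ be smooth, with bounded derivatives of all positive orders, and suppose that $f(OU)=f(U)$ for all orthogonal $O$. For a polynomial $h$ in a $p\times N$ matrix variable $\Xi$, set
$$\langle h\rangle=E\big[(h(\partial)f)(\Sigma^{1/2}Z)\big].$$
Here $h(\partial)$ replaces each entry of $\Xi$ by the corresponding partial derivative.

Put $w=\Xi\Xi^T/p$. A *monomial of order $d$* is a product of normalized traces of words in $\Psi,A,w$ in which, altogether, $\Psi$ occurs once, $A$ occurs $d-1$ times and $w$ occurs $d$ times. A *form of order $d$* is a linear combination of such monomials whose coefficients are bounded by a constant depending only on $d$.

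**Lemma 3.2.** *If $\operatorname{tr}(\Psi A^j)=0$ for $0\le j<r$, then $\langle\tau(\Psi w)\rangle=\langle h\rangle$ for a form $h$ of order $r+1$.*

**Lemma 3.3.** *Let $h$ be a form of order $d$, and put $\rho_\ell=(2^\ell/p)^{1/2}$.*

*(i) If $f$ is 1-Lipschitz for $\|\cdot\|_R$, then*
$$p^2|\langle h\rangle|\le C\|\Psi\|\|A\|^{d-1}\sum_{\ell=1}^J2^{-3\ell/2}\rho_\ell^{d-1}\sqrt{p+2^\ell}.$$

*(ii) If $f$ is 1-Lipschitz for $\|\cdot\|_{LR}$, $d\in\{2,3\}$ and $J\le Cp$, then*
$$p^2|\langle h\rangle|\le C\|\Psi\|\|A\|^{d-1}p^{-(d-1)/2}.$$

These lemmas are proved in Appendix A.1.

### 3.3. Proof of Proposition 3.1

By Kantorovich–Rubinstein duality, the least value of $E\|U^1-U^0\|_{LR}$ is the supremum of $Ef(U^1)-Ef(U^0)$ over 1-Lipschitz $f$. Both laws and the norm are invariant under left orthogonal multiplication. By averaging, we may take $f$ invariant too. By convolving with a narrow isotropic Gaussian, we may also take $f$ smooth with bounded derivatives.

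Let $\Sigma_s=\operatorname{diag}\lambda(s)$ and $\Psi_s=d\Sigma_s/ds$. Invariance gives $Ef(U^i)=Ef(\Sigma_i^{1/2}Z)$. The heat equation for Gaussian densities then yields
$$Ef(U^1)-Ef(U^0)=\frac{p^2}2\int_0^1\langle\tau(\Psi_sw)\rangle\,ds,\tag{3.1}$$
where the bracket is taken at $\Sigma_s$.

The first $r$ moments are constant, so $\operatorname{tr}(\Psi_s\Sigma_s^j)=0$ for $j<r$ and almost every $s$. Also $J\le Cp$, since $p\ge\log n$. Lemmas 3.2 and 3.3(ii), with $A=\Sigma_s$, bound (3.1) by $CLp^{-r/2}$. Finally, attach $\Sigma^i$ to $U^i$ using its conditional law under $Q_{\lambda(i)}$. ∎

### 3.4. Proof of Theorem 1.1

Part (i) follows from Proposition 3.1 and Lemma 3.1.

For (ii) with $r=1$, take the straight segment. For $r=2$, let $\lambda$ be decreasingly ordered, with mean $x_0$ and variance $v$. We may assume $v>0$. Let $\lambda^*=(b,\dots,b,x,a,\dots,a)\in[a,b]^p$ have the same mean. Put $\nu(s)=(1-s)\lambda+s\lambda^*$, and let $v(s)$ be its variance.

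The partial sums of $\lambda^*-\lambda$ are nonnegative, so summation by parts gives $v'(0)=2\lambda^T(\lambda^*-\lambda)/p\ge0$. Being convex, $v(s)$ is nondecreasing. Hence the path
$$\lambda(s)=x_0\mathbf 1+\sqrt{v/v(s)}\,\big(\nu(s)-x_0\mathbf 1\big)$$
stays in $[a,b]^p$ and has constant mean and variance. The square root has total variation at most 1, so the length of the path is at most $2(b-a)$. Its endpoint depends only on $(x_0,v)$. Joining two such paths proves (ii). ∎

## 4. Conclusion

For the spectrum of a high-dimensional ICV matrix under price-dependent noise, we have shown that

- dimension $\sqrt n$ is an exact barrier, below which the minimax Wasserstein rate is $(p/\sqrt n)^{1/3}$;
- from dimension $\sqrt n$ up to dimension $n$, the mean and variance are all that can be estimated, and from dimension $n$ on, only the mean;
- in Class $\mathcal C$, the failure at dimension $\sqrt n$ is due to dependence on future prices.

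Theorem 1.4 is a consistency result, and its windows are not tuned for practical sample sizes. We have not determined the optimal rate under Assumption C.

## Appendix A. Proofs

### A.1. Proofs of Lemmas 3.1–3.3

In dimension $m$, let $E_\alpha$ run over the matrices $e_ie_j^T-e_je_i^T$ with $i<j$. Direct computation gives
$$\sum_\alpha E_\alpha PE_\alpha=P^T-\operatorname{tr}(P)I,\qquad\sum_\alpha\operatorname{tr}(E_\alpha P)\operatorname{tr}(E_\alpha Q)=\operatorname{tr}(PQ^T)-\operatorname{tr}(PQ).\tag{A.1}$$

**Proof of Lemma 3.1.**

*Step 1: if $O$ is Haar on $O(m)$ with $m\ge2$, then $\sqrt m\,O$ is a difference of two standard Gaussian matrices.* We use an argument of Maurey, recorded in the proof of Proposition 9 of Eldan and Lehec (2014). See Song (2026) for related representations.

Let $(O_t)_{t\le0}$ be stationary Brownian motion on $O(m)$:
$$dO_t=\sum_\alpha E_\alpha O_t\,d\beta^\alpha_t-\tfrac{m-1}2O_t\,dt .$$
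Then $M_t=\frac12\sqrt m\,e^{(m-1)t/2}O_t$ is a martingale that vanishes at $-\infty$. The matrices $E_\alpha O_t/\sqrt2$ are orthonormal. So, as an operator on $\mathbb R^{m\times m}$, its quadratic variation satisfies
$$[M]_0\le\frac m{2(m-1)}\mathrm{Id}\le\mathrm{Id}.$$
For each fixed $u$, the process $\exp(\mathrm i\,u\cdot M_t+\frac12u\cdot[M]_tu)$ is a bounded martingale with mean 1. It follows that, for an independent standard Gaussian $G$, both of $\pm M_0+(\mathrm{Id}-[M]_0)^{1/2}G$ have characteristic function $e^{-|u|^2/2}$. Their difference is $\sqrt m\,O_0$.

The property of being such a difference passes through any linear contraction $K$. Indeed, replace each Gaussian $G^i$ by $KG^i+(\mathrm{Id}-KK^T)^{1/2}G'$, with a common independent standard Gaussian $G'$.

*Step 2: randomization.* Let $\mathcal G$ be the $\sigma$-field of the given coupling. Put $D=U^1-U^0$ and $\Omega_0=\{\|D\|_\bullet\le\sigma/(4\sqrt n)\}$. Take Haar matrices $O\in O(p)$ and $O_\ell\in O(2^\ell)$, independent of each other and of $\mathcal G$. Set
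$$\tilde\Sigma^i=O\Sigma^iO^T,\qquad\tilde U^i_\ell=OU^i_\ell O_\ell,\qquad\Delta_\ell=1_{\Omega_0}\frac{4\sqrt n}\sigma2^{-\ell}\,OD_\ell O_\ell .$$
The pair $(\tilde\Sigma^i,\tilde U^i)$ still has law $Q_{\lambda^i}$. We claim that $\Delta=G^0-G^1$, where each $G^i$ is a standard Gaussian $p\times N$ matrix.

For $\|\cdot\|_R$, condition on $\mathcal G$ and $O$. Then $\Delta_\ell$ is a fixed contraction of $2^{\ell/2}O_\ell$. Apply Step 1 independently in each block. Each resulting $G^i$ is conditionally standard Gaussian, and hence is independent of $\tilde\Sigma^i$.

For $\|\cdot\|_{LR}$, first condition on $\mathcal G$ and the low $O_\ell$. The low part of $\Delta$ is then a fixed contraction of $\sqrt p\,O$, and Step 1 gives the low parts of $G^0$ and $G^1$. Next condition on everything used so far, and treat the high blocks as before. They are conditionally standard Gaussian, which proves the claim.

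*Step 3: prices and noise.* The matrix $(\min(i,j)/n)_{i,j\le n}$ equals $R\operatorname{diag}(s_k^2)R^T$, where $R$ is orthogonal and
$$s_k=\Big(2\sqrt n\,\sin\frac{(2k-1)\pi}{4n+2}\Big)^{-1}\le\frac{2\sqrt n}k .$$
If column $k$ lies in block $\ell$, then $k\ge2^{\ell-1}$, so $t_k:=2^\ell s_k/(4\sqrt n)\le1$. Keep the first $n$ columns of every matrix. With a new independent standard Gaussian $G'$, define the $p\times n$ arrays
$$X^i=\tilde U^i\operatorname{diag}(s_k)R^T,\qquad\varepsilon^i=\sigma\Big(G^i\operatorname{diag}(t_k)+G'\operatorname{diag}\big(\sqrt{1-t_k^2}\big)\Big)R^T .$$
Given $\tilde\Sigma^i$, the array $X^i$ is a Brownian motion with covariance $\tilde\Sigma^i$ sampled on the grid. Complete it with Brownian bridges. The entries of $\varepsilon^i$ are i.i.d. $N(0,\sigma^2)$.

On $\Omega_0$ we have $\varepsilon^0-\varepsilon^1=X^1-X^0$, so the two data sets coincide. Markov's inequality for $\Omega_0^c$ finishes the proof. ∎

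**Proof of Lemma 3.2.** We use a Schwinger–Dyson identity of the kind employed for orthogonal matrix integrals by Collins, Guionnet and Maurel-Segala (2009). Let $L_\alpha h(\Xi)=\frac d{dt}h(e^{tE_\alpha}\Xi)|_{t=0}$, and define
$$\mathcal Du=-\frac1p\sum_\alpha L_\alpha^2u,\qquad\Gamma u=\frac p2\sum_\alpha L_\alpha u\cdot L_\alpha\tau(Aw).$$

*Step 1: $\langle\mathcal Du\rangle=\langle\Gamma u\rangle$.* Let $R=e^{tE_\alpha}$. Invariance of $f$ gives $(h(R\partial)f)(U)=(h(\partial)f)(RU)$. Therefore the expectation of $h(R\partial)f$ under column covariance $R^T\Sigma R$ does not depend on $t$. Differentiating at $t=0$ and using the heat equation gives
$$\big\langle L_\alpha h+\tfrac12p^2\,h\,L_\alpha\tau(\Sigma w)\big\rangle=0 .$$
Since $L_\alpha\tau(w)=0$, we may replace $\Sigma$ by $A$ here. Take $h=L_\alpha u$ and sum over $\alpha$.

*Step 2: $\mathcal D$ preserves forms of order $d$, and $\Gamma$ maps them to forms of order $d+1$.* We have $L_\alpha w=E_\alpha w-wE_\alpha$. So both operators produce boundedly many terms, each with two inserted copies of $E_\alpha$. By (A.1),
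$$\frac1p\sum_\alpha\tau(E_\alpha PE_\alpha Q)=\frac1p\tau(P^TQ)-\tau(P)\tau(Q),$$
$$p\sum_\alpha\tau(E_\alpha P)\tau(E_\alpha Q)=\tau(PQ^T)-\tau(PQ).$$
In $\Gamma u$ the two copies always lie in different traces. The transpose of a word is again a word, so the claim follows.

*Step 3: a form $h$ of order $d\le r$ has rotational average zero.* Fix $\Xi$. The averages of $h(O\Xi)$ over $SO(p)$ and over $O(p)$ agree, because $w$ commutes with a reflection. For a monomial, this average is a polynomial in $(A,\Psi)$ that is invariant under simultaneous orthogonal conjugation. It is linear in $\Psi$ and homogeneous of degree $d-1$ in $A$. By Lemma B.2(ii), it is a sum of terms that each contain a factor $\operatorname{tr}(\Psi A^j)$ with $j\le d-1$. These factors vanish.

*Step 4: induction.* Let $h$ be as in Step 3. The monomials of order $d$ span a $\mathcal D$-invariant space of bounded dimension. By Lemma B.2(i), $\mathcal D$ is diagonalizable on this space, its distinct nonzero eigenvalues $\theta_j$ are at least $1/2$, and $h$ has no component in its kernel. The polynomial
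$$\varphi(x)=x^{-1}\Big(1-\prod_j(1-x/\theta_j)\Big)$$
has bounded degree and bounded coefficients. Hence $u=\varphi(\mathcal D)h$ is a form of order $d$, and $\mathcal Du=h$. Step 1 gives $\langle h\rangle=\langle\Gamma u\rangle$, where $\Gamma u$ is a form of order $d+1$. Start from $\tau(\Psi w)$ and repeat this $r$ times. ∎

**Proof of Lemma 3.3.** We may assume that $h$ is a monomial and, by homogeneity, that $\|A\|,\|\Psi\|\le1$. Traces that contain no $w$ are bounded by 1 and are dropped.

*Step 1: Gaussian decoupling.* Put $q=2d-1$. Suppose that
$$p^2h(\Xi)=\operatorname{tr}\big(\Xi^TP(\Xi,\dots,\Xi)\big)$$
for a $q$-linear map $P$ with values in $\mathbb R^{p\times N}$. Take independent copies $Z^1,\dots,Z^q$ of $Z$, and set
$$U=q^{-1/2}\Sigma^{1/2}(Z^1+\dots+Z^q),\qquad V=P(\Sigma^{-1/2}Z^1,\dots,\Sigma^{-1/2}Z^q).$$
One Gaussian integration by parts in each $Z^i$ gives $p^2\langle h\rangle=q^{q/2}E\operatorname{tr}(\nabla f(U)^TV)$. Since $f$ is 1-Lipschitz,
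$$p^2|\langle h\rangle|\le C\,E\|V\|_\bullet.\tag{A.2}$$
We are free to choose $P$. We shall always take the distinguished factor $\Xi^T$ from the highest block present.

*Step 2: blockwise bounds.* Write $w_\ell=\Xi_\ell\Xi_\ell^T/p$, with partial sums $w_{\le\ell}$ and $w_{<\ell}$. Regard $h$ as a function of $w$, so that
$$h(w)=\sum_\ell\big[h(w_{\le\ell})-h(w_{<\ell})\big].\tag{A.3}$$
The $\ell$th bracket is a sum of $d$ terms. In each term, one $w$ is replaced by $w_\ell$, and the others by $w_{\le\ell}$ or $w_{<\ell}$. Using $p^2\tau(Qw_\ell)=\operatorname{tr}(\Xi_\ell^TQ\Xi_\ell)$, we see that $V_\ell$ is a sum of $d$ expressions of the shape
$$B\hat wB\cdots\hat wBZ_\ell\times\prod\tau(B\hat w\cdots B\hat w).\tag{A.4}$$
Each $B$ stands for one of boundedly many deterministic matrices of bounded norm. There are $d-1$ factors $\hat w=Z_IZ_I'^T/p$ in all, where $I$ is "$\le\ell$" or "$<\ell$". Every occurrence of $Z$ or $Z'$ is a different copy.

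Let $T_\ell$ be the least $t\ge1$ such that, for all distinct copies and all $B$ and $I$ that occur,
$$\|Z_{\le\ell}\|\le Ct\sqrt{p+2^\ell}\quad\text{and}\quad\begin{cases}\|p^{-1}Z_{\le\ell}^TBZ'_{\le\ell}\|\le Ct^2\rho_\ell&\text{if $\ell$ is low},\\ \|\hat w\|\le Ct^2\rho_\ell&\text{if $\ell$ is high}.\end{cases}$$
Given $Z'$, each product of two copies here is distributed as a square standard Gaussian matrix times a matrix of norm at most $C\|Z'_{\le\ell}\|$. The square matrix has size $2^{\ell+1}-2$ in the low case and $p$ in the high case. For $C$ large enough, Lemma B.1 therefore gives
$$P(T_\ell>t)\le C\exp\{-t^2\min(2^\ell,p)\},\qquad t\ge1.\tag{A.5}$$

For high $\ell$, bound (A.4) factor by factor. For low $\ell$, first regroup it into products of the small matrices $p^{-1}Z^TBZ'$. In both cases,
$$\|V_\ell\|\le CT_\ell^q\,\rho_\ell^{d-1}\sqrt{p+2^\ell}.\tag{A.6}$$
Summing over $\ell$ in (A.2) proves (i).

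For low $\ell$, each normalized trace in (A.4) is $p^{-1}$ times the trace of a matrix of size at most $2^{\ell+1}$. So (A.6) gains a factor $\rho_\ell^2$ whenever $\ell$ is low and the $w$'s in $h$ do not all lie in one trace.

*Step 3: proof of (ii).* By (A.5) and $J\le Cp$, the variable $T=\max_\ell T_\ell$ satisfies $P(T>t)\le Ce^{-t^2}$. Since $d\le3$, (A.6) bounds the high part of $\|V\|_{LR}$ by $CT^qp^{-(d-1)/2}$.

By the triangle inequality, the low part is at most $CT^q\sum_{\ell\text{ low}}2^{-\ell}\rho_\ell^{d-1}$. For $d=2$ this is at most $CT^qp^{-1/2}$. For $d=3$ with the extra factor $\rho_\ell^2$, it is at most $CT^q/p$.

The remaining case is $h=\tau(B_1wB_2wB_3w)$, where this argument would lose a factor $\log p$. We keep the high terms of (A.3) and represent the sum of the low terms differently.

Expand that sum over triples of low blocks. Rank the three positions by block index, breaking ties by position. Consider one of the six rankings. After a cyclic shift, and a transposition if needed, its contribution to $p^2h$ is
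$$p^{-2}\sum_{\ell\text{ low}}\sum_{\ell'}\operatorname{tr}\big(\Xi_\ell^TB\,\Xi_{\ell'}\Xi_{\ell'}^TB'\,\Xi_I\Xi_I^TB''\,\Xi_\ell\big).$$
Depending on the ranking, the inner sum is over $\ell'\le\ell$ or $\ell'<\ell$, and $I$ is "$\le\ell'$" or "$<\ell'$". The matrices $B,B',B''$ depend only on the ranking.

Absorb the factors $\Sigma^{-1/2}$ into these matrices, and include them in the definition of $T_\ell$. The corresponding part of $V$ is $V_\ell=\sum_{\ell'}BZ^1_{\ell'}K_{\ell'\ell}$, where
$$K_{\ell'\ell}=\big(p^{-1}(Z^2_{\ell'})^TB'Z^3_I\big)\big(p^{-1}(Z^4_I)^TB''Z^5_\ell\big).$$
These blocks satisfy
$$\|2^{-\ell}K_{\ell'\ell}\|\le CT^42^{-\ell}\rho_{\ell'}\rho_\ell=CT^4p^{-1}2^{-(\ell-\ell')/2}.$$
The norm of one block diagonal is the largest norm of its blocks. Summing over diagonals shows that the block triangular matrix $(2^{-\ell}K_{\ell'\ell})$ has norm at most $CT^4/p$. The low part of $Z^1$ has norm at most $CT\sqrt p$. Hence the low part of $\|V\|_{LR}$ is at most $CT^5/p$, and (A.2) gives (ii). ∎

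### A.2. Proof of Theorem 1.3

We first record bounds that are also used later. Under Assumption A, write $y_i=x_i+e_i$, where $x_i=\int g_i(t)\Theta_t\,dW_t$ and
$$g_i(t)=\sqrt{n/\kappa_k}\,\big(1-|l-i-k|/k\big)_+\quad\text{for }t\in((l-1)/n,l/n].$$
The function $g_i$ is supported in $(i/n,(i+2k)/n)$, and $\int g_i^2=1$. The remainder $e_i$ collects the noise and the drift. Assumption A gives
$$E|x_i|^2\le bp,\qquad E|e_i|^2\le Cp\,\eta_k^2,\qquad\eta_k=\sqrt n/k+\sqrt{k/n}.\tag{A.7}$$
The second term of $\eta_k$ can be omitted if $\mu\equiv0$. For $k\ge\sqrt n$, it follows that
$$E\|y_iy_i^T-x_ix_i^T\|_1\le E\big(2|x_i||e_i|+|e_i|^2\big)\le Cp\,\eta_k.\tag{A.8}$$

Let $N_i=x_ix_i^T-\int g_i^2\Theta_t\Theta_t^Tdt$. For every $\mathcal F_{i/n}$-measurable matrix $B$,
$$E[N_i\mid\mathcal F_{i/n}]=0,\qquad E\big[(\operatorname{tr}BN_i)^2\mid\mathcal F_{i/n}\big]\le4b^2\|B\|_F^2.\tag{A.9}$$
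To see this, we may take $B$ symmetric. Let $x(t)=\int_0^tg_i\Theta\,dW$. Itô's formula gives $\operatorname{tr}BN_i=2\int g_i\,x(t)^TB\Theta_t\,dW_t$, and $E[|Bx(t)|^2\mid\mathcal F_{i/n}]\le b\|B\|_F^2$. Summing (A.9) over the matrix units also gives $E\|N_i\|_F^2\le4b^2p^2$.

*Upper bound.* Decompose
$$\mathrm{PAV}_k-\mathrm{ICV}=\frac1n\sum_i(y_iy_i^T-x_ix_i^T)+\frac1n\sum_iN_i+\int_0^1\Big(\frac1n\sum_ig_i^2-1\Big)\Theta_t\Theta_t^Tdt .$$
The function $n^{-1}\sum_ig_i^2$ takes values in $[0,1]$ and equals 1 on $[2k/n,1-2k/n]$. The matrices $N_i$ and $N_{i'}$ are orthogonal in $L^2$ when $|i-i'|\ge2k$. Hence $E\|n^{-1}\sum_iN_i\|_F^2\le Cp^2k/n$. Using (A.8), $\|\cdot\|_1\le\sqrt p\|\cdot\|_F$ and Lemma B.3, we get for $k\ge\sqrt n$
$$E\,d_W(F^{\mathrm{PAV}_k},F^{\mathrm{ICV}})\le C\big(\sqrt n/k+\sqrt{pk/n}\big).$$
For $1\le p\le\sqrt n$, the stated $k$ gives $C(p/\sqrt n)^{1/3}$. For $p>\sqrt n$, a constant estimator suffices.

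Taking normalized traces in the same decomposition, and using (A.9) with $B=I/p$, gives for every $p$
$$E|\hat\zeta-\tau(\mathrm{ICV})|\le Cn^{-1/6}.\tag{A.10}$$

*Lower bound.* Let $x_0=(a+b)/2$ and $\delta=\delta_0\min\{1,(p/\sqrt n)^{1/3}\}$, where $\delta_0\le\min\{1,(b-a)/2\}$ is chosen below. For $0\le s\le1$, let $A_s$ be diagonal. Its $j$th entry is $\delta\cos(\pi s+2\pi j/5)$ for $j\le5\lfloor p/5\rfloor$, and zero otherwise. Put $\Sigma_s=x_0I+A_s$.

The first four spectral moments of $\Sigma_s$ do not depend on $s$. Also $A_1=-A_0$, and the five cosines at $s=0$ are not symmetric about zero. Hence
$$d_W(F^{\Sigma_0},F^{\Sigma_1})\ge c\delta .$$

Let $K=p/\delta^2$. Apply the argument of Section 3.3 to the blocks with $2^\ell\le K$ only, now with the norm $\|\cdot\|_R$, $r=4$, $A=A_s$ and Lemma 3.3(i). This couples those blocks, together with $\Sigma^0$ and $\Sigma^1$, at expected cost at most
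$$C\delta^5p^{-2}\sum_{2^\ell\le K}\sqrt{2^\ell(p+2^\ell)}\le C\delta^5K/p^2=C\delta^3/p .$$
For the other blocks, take $U^i_\ell=(\Sigma^i)^{1/2}Z_\ell$ with common new Gaussian matrices $Z_\ell$. Both square roots are within $C\delta$ of $\sqrt{x_0}\,I$, and $2^\ell>p$. So the additional cost is at most
$$C\delta\sum_{2^\ell>K}2^{-\ell}\le C\delta^3/p .$$

Lemma 3.1 now gives $d_{TV}(P_0,P_1)\le C\delta_0^3$, which is at most $1/2$ for small $\delta_0$. By the triangle inequality, the risks of any estimator under these two models add up to at least $c\delta/2$.

In each model the noise is independent of ICV. Conditioning on ICV therefore writes the model as a mixture of models with constant deterministic $\Theta$ and i.i.d. $N(0,\sigma^2I)$ noise. The supremum of the risk over such models is at least $c\delta/4$. ∎

### A.3. Proof of Theorem 1.2

Here and in Section A.4, all $o_p$ and $O_p$ terms are uniform over the models considered.

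Suppose that $S(I,k)$ is an average of $m$ terms, and let $S^X(I,k)$ be the corresponding average of the $x_ix_i^T$. Under Assumption B, we have $\gamma_t^2\in[a,b]$ and $\|\breve\Sigma\|\le b/a$. The windows are disjoint, so (A.9) gives
$$S^X(I,k)=v\breve\Sigma+\bar N,\qquad v\in[a,b],\qquad E\big[(\operatorname{tr}B\bar N)^2\mid\mathcal F_{\min I}\big]\le4b^2\|B\|_F^2/m\tag{A.11}$$
for every $\mathcal F_{\min I}$-measurable $B$. The random scalar $v$ is the average of the integrals $\int g_i^2\gamma_t^2\,dt$. In particular,
$$E\,\tau\big(S^X(I,k)^2\big)\le C(1+p/m).\tag{A.12}$$

*Sufficiency.* For (i), use the upper bound of Section A.2, project the estimated eigenvalues onto $[a,b]$, and note that $\Phi$ is uniformly continuous.

Since $\mathcal P$ is compact, a continuous $\Phi$ that depends only on finitely many moments is a uniformly continuous function of them. The mean is estimated by (A.10). It remains to estimate $\tau(\mathrm{ICV}^2)$ when $p=o(n)$.

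In this paragraph, let $S_s=S(I_s,k)$ for $s=1,2$, with $k=\lceil n^{3/4}p^{1/4}\rceil$. The numbers $m_s$ of windows tend to infinity. Since $\mu\equiv0$, we have $\sqrt p\,\eta_k\le(p/n)^{1/4}\to0$. Now $\tau(S_1S_2)^{1/2}$ is the root mean square of $p^{-1/2}y_i^Ty_j$ over windows $i$ in $I_1$ and $j$ in $I_2$. By (A.7), it differs from $\tau(S^X_1S^X_2)^{1/2}$ by $O_p(\sqrt p\,\eta_k)$. By (A.11) and (A.12), $E[\tau(S_1^X\bar N_2)^2]\le C/m_2$. Applying (A.11) with $B=\breve\Sigma$ and $B=I$, and using (A.8), we obtain
$$\tau(S_1S_2)=v_1v_2\,\tau(\breve\Sigma^2)+o_p(1),\qquad\tau(S_s)=v_s+o_p(1).$$
Because $\mathrm{ICV}=\tau(\mathrm{ICV})\breve\Sigma$, formula (1.1) with these two matrices is consistent for $\tau(\mathrm{ICV}^2)$.

*Necessity.* Let $r=2$ in case (ii) and $r=1$ in case (iii), so that $n/p^r$ is bounded. Suppose that $\Phi$ is estimable, and let $H_0\ne H_1$ share their first $r$ moments. Their mean $x_0$ lies in $(a,b)$, and for $r=2$ their variance is positive.

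There are vectors $\lambda^0,\lambda^1\in[a,b]^p$ with exactly equal first $r$ moments whose empirical distributions tend to $H_0$ and $H_1$. To construct them, take quantile vectors and correct their moments by affine maps that tend to the identity. Then contract both towards $x_0$ by a common factor that tends to 1 slowly enough.

Join $\lambda^0$ to $\lambda^1$ by the path of Theorem 1.1(ii). Cut it into $J_0$ pieces of equal length, where $J_0$ is independent of $n$ and so large that Theorem 1.1(i) gives $d_{TV}\le1/2$ on each piece.

Fix $\epsilon>0$. For large $n$, the error of $\hat\Phi_n$ exceeds $\epsilon$ with probability less than $1/4$ in every Gaussian model. So the values of $\Phi$ at the two ends of a piece differ by at most $2\epsilon$. Adding over the pieces and letting $n\to\infty$ gives $|\Phi(H_0)-\Phi(H_1)|\le2J_0\epsilon$. Hence $\Phi(H_0)=\Phi(H_1)$. ∎

### A.4. Proof of Theorem 1.4

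Fix $r$ and let $1\le s\le r$. Put $k_s=\lceil\omega_s\sqrt n\rceil$, and write $S^X_s=S^X(I_s,k_s)=v_s\breve\Sigma+\bar N_s$ as in (A.11).

By assumption, $\omega\to\infty$ and $\omega=n^{o(1)}$. Hence $I_s$ contains $m_s\asymp\sqrt n/\omega_s$ windows, $\eta_{k_s}=O(1/\omega_s)$, and $1+p/m_s\le C\omega_s^2$.

The function $(x-\omega_s^3)_+$ is 1-Lipschitz and is at most $x^2/\omega_s^3$. By Lemma B.3, capping the eigenvalues therefore changes $S(I_s,k_s)$ in nuclear norm by at most
$$\|S(I_s,k_s)-S_s^X\|_1+\operatorname{tr}\big((S_s^X)^2\big)/\omega_s^3 .$$
Together with (A.8) and (A.12), this gives
$$p^{-1}E\|S_s-S^X_s\|_1\le C/\omega_s.\tag{A.13}$$

Define
$$t_s=\tau(\breve\Sigma^{r-s}S_1\cdots S_s),\qquad t_0=\tau(\breve\Sigma^r),\qquad B_s=\breve\Sigma^{r-s}S_1\cdots S_{s-1}.$$
By Assumption C, $B_s$ is $\mathcal F_{\min I_s}$-measurable. This is the only place where that assumption is used. The caps give
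$$\|B_s\|\le C\prod_{j<s}\omega_j^3=C\omega_s/\omega^4 .$$
By cyclicity of the trace,
$$t_s=v_st_{s-1}+\tau(B_s\bar N_s)+\tau\big(B_s(S_s-S_s^X)\big).$$
The second term is $O_p(\omega_s/\sqrt{m_s})=o_p(1)$ by (A.11). The third is $O_p(\omega^{-4})$ by (A.13). Induction on $s$ gives
$$\tau(S_1\cdots S_r)=v_1\cdots v_r\,\tau(\breve\Sigma^r)+o_p(1).$$
The same bounds give $\tau(S_s)=v_s+o_p(1)$. Since $v_s\ge a$, (A.10) now shows that $\hat\beta_r-\tau(\mathrm{ICV}^r)=o_p(1)$ for every $r$.

The criterion that defines $\hat H$ is therefore $o_p(1)$ at $F^{\mathrm{ICV}}$, and so also at $\hat H$. By the triangle inequality, the distance
$$\sum_{r\ge1}2^{-r}\min\Big\{1,\Big|\int x^r\,d(\hat H-F^{\mathrm{ICV}})\Big|\Big\}$$
is $o_p(1)$. This distance and $d_W$ both metrize the compact space $\mathcal P$, so they are uniformly equivalent. ∎

## Appendix B. Three lemmas

**Lemma B.1** (Davidson and Szarek, 2001, Theorem II.13). *If $G$ is an $m\times m'$ standard Gaussian matrix, then $P(\|G\|>\sqrt m+\sqrt{m'}+u)\le e^{-u^2/2}$ for $u\ge0$.*

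**Lemma B.2.** *(i) Let $p\ge2$. On the polynomials on $\mathbb R^{p\times N}$ of any bounded degree, the operator $-\sum_\alpha L_\alpha^2$ is diagonalizable. Its nonzero eigenvalues are at least $p-1$, and the spectral projection onto its kernel is averaging over $SO(p)$.*

*(ii) (Procesi, 1976.) A polynomial in real symmetric matrices that is invariant under simultaneous orthogonal conjugation is a polynomial in the traces of words in these matrices.*

Part (i) follows from the classical formula for the Casimir operator. It acts on the irreducible representation of $SO(p)$ with integer highest weight $(m_i)$ as the scalar $\sum_im_i(m_i+p-2i)$; see Goodman and Wallach (2009).

**Lemma B.3** (Lidskii's inequality; Bhatia, 1997, Chapter III). *For symmetric $p\times p$ matrices $B$ and $B'$, $d_W(F^B,F^{B'})\le\|B-B'\|_1/p$.*
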